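# A sharp limit on the rate of low-complexity minimization algorithms

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Low-complexity quasi-Newton methods fit the Hessian by structured matrices, in the hope of converging faster on general problems in $n$ variables. We bound the worst-case gain of every such strategy. Consider any method which receives exact function values and gradients and keeps $M\geq n$ bits besides the correct digits of its iterate. If $\kappa\geq3$ and $M\sqrt\kappa\ln^4\kappa=o(n^2)$, there is a quadratic of condition number at most $\kappa$ on which the error at each step $k<2^M$ is at least

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1+o(1))(k+n)}.$$

In this range the Chebyshev rate is therefore optimal, with its exact constant, long after step $n$. The same rate limits every solver supplied with an arbitrary preconditioner of $M$ bits. Both results follow from bounds for general spectral sets. We also show that, in exact arithmetic, every positive definite Hessian has a preconditioner diagonalized by $m$ Householder matrices which gives termination in $\lceil n/(m+1)\rceil$ steps.

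KEY WORDS: unconstrained minimization; quasi-Newton methods; matrix algebras; preconditioning; memory lower bounds

## 1. INTRODUCTION

The subject of this paper is the speed attainable by algorithms which minimize $f:\mathbb R^n\to\mathbb R$ with far less storage than a Hessian requires. Our starting point is the class of $\mathscr L^k$QN methods of Di Fiore, Fanelli and Zellini [1], defined by

$$x_{k+1}=x_k-\lambda_kB_k^{-1}\nabla f(x_k),\qquad B_{k+1}=\varphi(A_k,s_k,y_k),\qquad A_k\in\mathscr L^k. \tag{1}$$

Here $\varphi$ is the BFGS update, $s_k$ is the step and $y_k$ is the change of gradient. The algebra $\mathscr L^k=\operatorname{sd}U_k$ consists of the matrices diagonalized by a fast unitary transform $U_k$, such as a product of two Householder matrices.

For a fixed algebra [2], superlinear convergence was proved in Reference [3] when the algebra contains the Hessian at the solution. The purpose of changing the algebra in Reference [1] is to fit a general Hessian better, and so to improve the rate with $O(n)$ storage. Further adaptive choices were developed in References [4, 5]. This programme raises the following question.

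- How much can the best possible low-complexity description of a general Hessian improve the rate of convergence?

The known lower bounds do not answer it. On quadratics of condition number $\kappa$, order $\sqrt\kappa\ln(1/\varepsilon)$ gradients are needed by deterministic methods [6] and by randomized ones [7–9]. Reference [8] obtains the constant $1/4$, while Chebyshev iteration has $1/2$. These results allow no stored information on the Hessian. They must also stop before step $n$, when the whole matrix can be known. The bounds of Reference [10] go beyond step $n$, but concern linear recurrences and do not cover (1). Lower bounds involving memory are known for non-smooth convex functions [11, 12] and for regression from a stream of random samples [13].

We place no restriction on the form of the method. Let $E\subset[1,\kappa]$ be compact, with $\kappa\geq3$, and let $e^{-\rho(E)}$ be the best convergence factor of polynomial iterations on $E$. Given $0<\eta\leq1/2$ and $n$ at least a constant times $\eta^{-2}\ln^2\kappa$, we construct random quadratics whose spectrum is within relative distance $O(\eta)$ of $E$. With $M\geq n$ bits, the logarithm of the error can decrease on these problems by at most

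$$\rho(E)+O\Big(\frac{\ln^4\kappa}{\eta^4}\cdot\frac M{n^2}\Big) \tag{2}$$

per evaluation. This holds in two settings.

*Long runs* (Theorem 6.1). The method keeps $M$ bits besides the correct digits of its iterate. Then (2) holds on average, up to a head start of $n$ steps, for $2^M$ steps.

*Arbitrary preconditioners* (Theorem 6.2). The method receives, at no cost, any $M$ bits computed from the Hessian, and has unlimited working memory. Then (2) holds for runs of length up to a constant times $n\eta^2/\ln^2\kappa$.

For $E=[1,\kappa]$ we have $\rho(E)\geq2/\sqrt\kappa$. If $M$ is $n$ times a power of $\ln n$, the second term in (2) is thus negligible for all $\kappa\leq n^{2-\delta}$, with $\delta>0$ fixed. In that range no choice of algebras improves the worst-case rate, even by a constant factor.

The new step in the proof attaches to an arbitrary non-linear method a residual polynomial, whose degree is the number of evaluations. The construction fails so rarely that it works for all memory states at once. It relies on two established devices. One is the conditioning of random matrices on adaptive products, as in References [7, 8, 14]. The other is the division of a computation into blocks, with a count of the memory states, due to Borodin and Cook [15].

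The plan of the paper is the following. Section 2 defines the class of methods. Section 3 shows what Householder algebras achieve in exact arithmetic. Section 4 introduces the difficult problems, and Section 5 constructs the residual polynomial. The main theorems are proved in Section 6, and their scope is discussed in Section 7.

## 2. MINIMIZATION METHODS WITH LIMITED MEMORY

We consider quadratic functions $f$ with positive definite (p.d.) Hessian $H$ and minimizer $x_*$. Norms are Euclidean or spectral, and all maps are Borel measurable.

A *method* consists of maps $X_k$ and $\Phi_k$, $k\geq0$. Its memory is a finite binary string $z_k$, of length $|z_k|$, and it proceeds by

$$x_k=X_k(z_k)\in\mathbb R^n,\qquad z_{k+1}=\Phi_k\big(z_k,f(x_k),\nabla f(x_k)\big). \tag{3}$$

The values of $f$ and $\nabla f$ are exact, and the work within a step is unlimited. Every evaluation counts as a step, including those in a line search. The maps may depend on a random seed independent of $f$. By conditioning on the seed, we can treat them as deterministic when bounding probabilities from above.

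Suppose that $\|x_*\|\leq1$, and put

$$\varepsilon_{-1}=1,\qquad\varepsilon_k=\min\{\varepsilon_{k-1},\|x_k-x_*\|\}.$$

About $n\log_2(1/\varepsilon)$ bits are needed just to write down $x_*$ to accuracy $\varepsilon$. We grant these bits for free. A run has *overhead* $M$ up to step $k$ if

$$|z_i|\leq M+n\log_2(1/\varepsilon_{i-1}),\qquad0\leq i\leq k. \tag{4}$$

For example, suppose that an implementation keeps $m\geq1$ vectors of $w$-bit numbers, and carries the iterate to $O(w)$ bits per component beyond its current accuracy. Then $M=O(mnw)$. This covers such implementations of $\mathscr L$QN, of $\mathscr L^k$QN with Householder algebras, of L-BFGS and of non-linear conjugate gradients.

For a compact set $E\subset\mathbb R\setminus\{0\}$, let $\rho(E)$ be the least number such that

$$\max_{\lambda\in E}|\pi(\lambda)|\geq e^{-d\rho(E)} \tag{5}$$

for all $d\geq1$ and all real polynomials $\pi$ with $\deg\pi\leq d$ and $\pi(0)=1$. We consider only sets with $\rho(E)<\infty$. The number $e^{-\rho(E)}$ is the usual asymptotic convergence factor of $E$ [16]. In particular,

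$$\rho([1,\kappa])=\rho_\kappa:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

The rate $\rho_\kappa$ is attained with small overhead. Let $\kappa\geq3$, let the spectrum of $H$ lie in $[1,\kappa]$, and put $t_k=\cosh(k\rho_\kappa)$. In Chebyshev iteration from $x_0=0$, the vectors $e_k=t_k(x_k-x_*)$ satisfy

$$e_1=Ze_0,\qquad e_{k+1}=2Ze_k-e_{k-1},\qquad Z=\frac{(\kappa+1)I-2H}{\kappa-1}.$$

Since $Z$ is symmetric and $\|Z\|\leq1$, a perturbation of $e_i$ grows by a factor at most $k-i+1$ up to step $k$. Round each $x_i$, $i\geq1$, to a cubic grid with error at most $1/(i^2t_i)$. Then $\|e_k\|\leq1+2k$, so that

$$\|x_k-x_*\|\leq(2+4k)e^{-k\rho_\kappa}. \tag{6}$$

Storing $x_k$ takes $n\log_2t_k+O(n\ln(nk))$ bits, and the nearby point $x_{k-1}$ takes $O(n\ln(nk))$ more. As $t_k=O(k/\varepsilon_{k-1})$, the overhead is $O(n\ln(nk))$.

## 3. $\mathscr L$QN METHODS WITH AN IDEAL HOUSEHOLDER ALGEBRA

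We first examine what the algebras of Reference [1] can do when they are chosen with full knowledge of $H$ and stored exactly. Deflating $m$ eigenvectors guarantees termination in about $n-m$ steps. The same storage can be used much more effectively.

**Theorem 3.1**

Let $H$ be p.d. and let $1\leq m<n$.

(i) There are a product $U$ of at most $m$ Householder matrices and a p.d. matrix $P\in\operatorname{sd}U$ with the following property. Method (1), with $B_0=A_k=P$ and exact line searches, minimizes every quadratic with Hessian $H$ in at most $\lceil n/(m+1)\rceil$ iterations.

(ii) Let a family of p.d. matrices be a locally Lipschitz image of a subset of $\mathbb R^p$. Suppose that, for every p.d. $H$, it contains a matrix $P$ for which that method terminates within $T$ iterations from every starting point. Then $T\geq\min\{n/2,\,n^2/(2p)\}$.

*Proof*

With exact line searches, the direction in (1) is

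$$-P^{-1}g+\frac{y_k^{\mathrm T}P^{-1}g}{y_k^{\mathrm T}s_k}\,s_k,\qquad g=\nabla f(x_{k+1}).$$

As is well known, this is the conjugate gradient method preconditioned by $P$. It terminates within $T$ iterations from every point if and only if $P^{-1}H$ has at most $T$ distinct eigenvalues.

(i) We use the converse of the interlacing theorem [17]. If a real symmetric matrix has eigenvalues $\mu_1\leq\dots\leq\mu_n$ and $\mu_1\leq\mu_1'\leq\mu_2\leq\dots\leq\mu_n\leq\mu_n'$, then adding a suitable $vv^{\mathrm T}$ produces the eigenvalues $\mu_i'$.

Let $\mu_1\leq\dots\leq\mu_n$ be the eigenvalues of $H$. Divide the indices into consecutive groups of size $m+1$, the last possibly shorter. Let $e(i)$ be the last index in the group of $i$, and set $\mu_i^{(j)}=\mu_{\min\{i+j,e(i)\}}$. Then

$$\mu_i^{(j)}\leq\mu_i^{(j+1)}\leq\mu_{i+1}^{(j)},\qquad\mu_i^{(m)}=\mu_{e(i)},$$

where the second inequality is omitted for $i=n$. After $m$ rank-one corrections we obtain an $n\times m$ matrix $V$ such that $H+VV^{\mathrm T}$ has at most $\lceil n/(m+1)\rceil$ distinct eigenvalues.

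Define $P^{-1}=I+H^{-1/2}VV^{\mathrm T}H^{-1/2}$. Then $P^{-1}H$ is similar to $H+VV^{\mathrm T}$. Moreover, $P$ is the identity on the orthogonal complement of $m$ of its orthonormal eigenvectors. The Householder QR factorization of these vectors gives $U$.

(ii) The symmetric matrices with eigenvalue multiplicities $n_1,\dots,n_t$, where $t\leq T$, form a manifold of dimension

$$t+\tfrac12\Big(n^2-\sum n_i^2\Big)\leq T+\tfrac12n^2(1-1/T).$$

Every p.d. matrix must equal $P^{1/2}SP^{1/2}$, with $P$ in the family and $S$ in one of these manifolds. Hence $p+T+\frac12n^2(1-1/T)\geq\frac12n(n+1)$. If $T\leq n/2$, this gives $p\geq n^2/(2T)$. □

The matrices in (i) depend on $nm$ parameters, for which (ii) gives $T\geq n/(2m)$. A related exchange between storage and products underlies the block Krylov algorithms of exact linear algebra [18].

In the worst case, the gain in (i) comes only at the end. Suppose that $(d+1)(m+1)\leq n$. Give $H$ the $d+1$ Chebyshev extremal points of $[1,\kappa]$ as eigenvalues, each with multiplicity greater than $m$. All of them remain eigenvalues of $P^{-1}H$ whenever $P-I$ has rank at most $m$. The polynomial error bound after $d$ iterations is then no better than without $P$.

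Could another algebra, a changing algebra, or a different use of the memory give an earlier gain? We now turn to this question.

## 4. A FAMILY OF NON-STRUCTURED PROBLEMS

The following assumptions are in force in Sections 4–6. We fix $\kappa\geq3$, a non-empty compact set $E\subset[1,\kappa]$, a number $0<\eta\leq1/2$, and integers $n$ and $M$ such that

$$J=\big\lceil(200\,\eta^{-1}\ln\kappa)^2\big\rceil,\qquad M\geq n\geq32J. \tag{7}$$

Set

$$N=\Big\lfloor\frac nJ\Big\rfloor,\quad q=\Big\lfloor\frac N8\Big\rfloor-1,\quad s=2q+2,\quad\alpha=\frac\eta{3\sqrt n},\quad K=\frac{45\sqrt J}\eta.$$

Then $N\geq n/(2J)$, $q\geq n/(16J)$ and $n/(8J)\leq s\leq N/4$.

Divide $[1,\kappa]$ into $J$ intervals of equal logarithmic length. Choose $\delta_j\in E$ in the $j$th interval if possible, and anywhere in $E$ otherwise. By (7), $\ln\kappa/J\leq\eta/(200\sqrt J)$. Hence for every $\lambda\in E$ there is a $j$ with

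$$|1-\delta_j/\lambda|\leq\kappa^{1/J}-1\leq1/(4K). \tag{8}$$

Take disjoint sets $I_1,\dots,I_J$ of $N$ indices each. Let $D$ be the diagonal matrix with entries $\delta_j$ on $I_j$ and $\delta_1$ elsewhere.

We call a vector or matrix *Gaussian* if its entries are independent standard normal variables. Let $Q$ be a Haar distributed orthogonal matrix, $G$ an $n\times n$ Gaussian matrix, and $c$ a uniform point of the ball $\|c\|\leq1/2$, all independent. Define

$$A=Q+\alpha G,\qquad f(x)=\tfrac12(Ax-c)^{\mathrm T}D(Ax-c). \tag{9}$$

The matrix $Q$ hides the eigenvectors. The term $\alpha G$ spreads the repeated eigenvalues of $D$, which would otherwise permit termination in $J$ iterations.

The event $\mathcal G=\{\|G\|\leq3\sqrt n\}$ has probability at least $1-e^{-n/2}$ [19, Theorem II.13]. On $\mathcal G$ the singular values of $A$ lie in $[1-\eta,1+\eta]\subset[1/2,3/2]$. Hence $\|x_*\|\leq1$. By the minimax principle, the spectrum of $H=A^{\mathrm T}DA$ then lies in

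$$E_\eta=\{t^2\lambda:\ \lambda\in E,\ |t-1|\leq\eta\}.$$

## 5. THE RESIDUAL POLYNOMIAL OF AN ARBITRARY METHOD

In this section memory is unlimited, but the run is short. Let $u_0\neq0$ be a random vector, independent of $(Q,G)$, whose distribution is invariant under rotations. Put

$$\phi(h)=\tfrac12(u_0+Ah)^{\mathrm T}D(u_0+Ah).$$

An algorithm evaluates $\phi$ and $\nabla\phi$ at $h_0=0$ and then at $h_1,\dots,h_d$. Each point is an arbitrary function of the previous answers. Let

$$\theta=\min_{0\leq i\leq d}\frac{\|u_0+Ah_i\|}{\|u_0\|}.$$

**Theorem 5.1**

Assume (7). For every such algorithm with $1\leq d\leq q$,

$$\Pr\big(\mathcal G\ \text{and}\ \theta<e^{-d\rho(E)-225JM/n}\big)\leq2^{-9M}. \tag{10}$$

Three preliminary results are needed. The first shows that every algorithm obeys a triangular recurrence driven by Gaussian vectors.

**Lemma 5.2**

After enlarging the probability space, there is an $n\times(2d+1)$ Gaussian matrix $\Gamma$ with the following properties.

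(i) Its first column $g_0$ is a positive multiple of $u_0$, and $\|g_0\|$ is independent of $(Q,G,u_0)$.

(ii) There is a matrix $V$ with $d$ orthonormal columns, whose span contains $h_1,\dots,h_d$, such that $U=[\alpha g_0,\ AV]$ satisfies

$$U-DUC=\alpha\,\Gamma\begin{bmatrix}I_{d+1}\\ X\end{bmatrix} \tag{11}$$

for some strictly upper triangular $C$ and some $d\times(d+1)$ matrix $X$.

No independence or norm bound is asserted for $C$ and $X$.

*Proof*

Obtain $g_0$ by multiplying $u_0/\|u_0\|$ by an independent $\chi_n$ variable. Orthonormalize $h_1,h_2,\dots$ as they are chosen, obtaining the columns $v_1,v_2,\dots$ of $V$. If $h_i$ is in the span of $v_1,\dots,v_{i-1}$, choose a new unit vector $v_i$, orthogonal to them, by a fixed rule. Put $u_i=Av_i$ for $i\geq1$.

We reveal more than the algorithm sees. First reveal $u_0$, $Q^{\mathrm T}Du_0$ and $G^{\mathrm T}Du_0$. At stage $i\geq1$, reveal in turn

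$$Qv_i,\qquad Gv_i,\qquad Q^{\mathrm T}Du_i,\qquad G^{\mathrm T}Du_i.$$

The data up to stage $i$ determine $\phi(h_i)$ and $\nabla\phi(h_i)=A^{\mathrm T}D(u_0+Ah_i)$, and hence $v_{i+1}$. Thus every product is taken with a vector determined by earlier data.

Before stage $i$, the following subspaces are known:

$$\mathcal V_i=\operatorname{span}(v_1,\dots,v_{i-1}),\quad\mathcal W_i=\operatorname{span}(Du_0,\dots,Du_{i-1}),\quad\mathcal Y_i=Q\mathcal V_i+\mathcal W_i.$$

Note that $\dim\mathcal Y_i\leq2i-1<n$. Conditionally on the data, $G$ and $Q$ are independent and have the following laws.

- The block of $G$ from $\mathcal V_i^\perp$ to $\mathcal W_i^\perp$ is Gaussian, and the rest of $G$ is known.
- $Q$ is known on the known subspace $\mathcal V_i+Q^{\mathrm T}\mathcal W_i$, which it maps onto $\mathcal Y_i$. Between the orthogonal complements it is a uniformly distributed isometry.

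This follows by induction on the revealed products. In suitable orthonormal bases, each product reveals at most one row or column of the unknown block of one matrix. What remains of that block is again Gaussian, or again a uniform isometry.

Write $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, and let $\zeta_i,\zeta_i'$ be fresh independent Gaussian vectors. Define

$$g_i=\Pi_{\mathcal W_i^\perp}Gv_i+\Pi_{\mathcal W_i}\zeta_i.$$

The length of $\Pi_{\mathcal Y_i^\perp}Qv_i$ is known before stage $i$. If it is zero, put $g_i'=\zeta_i'$. Otherwise its direction $\xi_i$ is uniform on the unit sphere of $\mathcal Y_i^\perp$, and we put

$$g_i'=\|\Pi_{\mathcal Y_i^\perp}\zeta_i'\|\,\xi_i+\Pi_{\mathcal Y_i}\zeta_i'.$$

Given the earlier data and the earlier auxiliary variables, $g_i$ and $g_i'$ are independent Gaussian vectors. Therefore $\Gamma=[g_0,\dots,g_d,g_1',\dots,g_d']$ is Gaussian.

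By construction, $Gv_i-g_i\in\mathcal W_i$ and $Qv_i\in\operatorname{span}(g_i')+\mathcal Y_i$. Induction gives $Qv_i\in\operatorname{span}(g_1',\dots,g_i')+\mathcal W_i$. Consequently

$$u_i\in\alpha g_i+\operatorname{span}(g_1',\dots,g_i')+D\operatorname{span}(g_0,u_1,\dots,u_{i-1}),$$

which is (11), column by column. □

The second result controls all the small singular values of a Gaussian matrix together. We write $\ln^+t=\max\{0,\ln t\}$.

**Lemma 5.3**

Let $\Gamma$ be an $N\times p$ Gaussian matrix, and let $s$ be even with $p\leq s\leq N/4$. Put

$$a(\Gamma)=\sum_{i=1}^p\ln^+\frac{\sqrt N}{5\sigma_i(\Gamma)}.$$

Then $\mathbb E\,e^{s\,a(\Gamma)}\leq2$.

*Proof*

Let $\Sigma=\Gamma^{\mathrm T}\Gamma$, and let $\Delta_r$ be the product of the $r$ largest eigenvalues of $\Sigma^{-1}$, with $\Delta_0=1$. Take an independent $p\times r$ Gaussian matrix $Y$. Keeping only those $r$ eigenvalues gives

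$$\det(Y^{\mathrm T}\Sigma^{-1}Y)\geq\Delta_r(\det Y_1)^2, \tag{12}$$

where $Y_1$ is an $r\times r$ Gaussian matrix independent of $\Sigma$.

We use two standard Wishart identities [20, Theorems 3.2.11 and 3.2.15]. With independent factors in each formula,

$$(\det Y_1)^2\sim\prod_{i=1}^r\chi_i^2,\qquad\det(Y^{\mathrm T}\Sigma^{-1}Y)\sim\prod_{i=1}^r\frac{\chi^2_{p-r+i}}{\chi^2_{N-p+i}}.$$

For $1\leq\nu\leq p$,

$$(s/e)^{s/2}\leq1\cdot3\cdots(s-1)\leq\mathbb E(\chi_\nu^2)^{s/2}=\nu(\nu+2)\cdots(\nu+s-2)\leq(2s)^{s/2}.$$

For $\nu>N-p$,

$$\mathbb E(\chi_\nu^2)^{-s/2}=[(\nu-2)(\nu-4)\cdots(\nu-s)]^{-1}\leq(2/N)^{s/2}.$$

Taking moments of order $s/2$ in (12) yields $\mathbb E\Delta_r^{s/2}\leq(4e/N)^{rs/2}$. Finally,

$$e^{s\,a(\Gamma)}=\max_{0\leq r\leq p}(N/25)^{rs/2}\Delta_r^{s/2}.$$

The expectation is thus at most $\sum_{r\geq0}(4e/25)^{rs/2}\leq2$. □

The third result passes from the points $\delta_j$ to the whole of $E$. This is the delicate point, because $d$ may be much larger than $J$, and a general polynomial of degree $d$ is not controlled by $J$ values.

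**Lemma 5.4**

Let $C$ be strictly upper triangular and $S(\lambda)=(I-\lambda C)^{-1}$. Let $K\geq1$ and $\delta\neq0$, and suppose that

$$\sum_i\ln^+\big(\sigma_i(S(\delta))/K\big)\leq a.$$

If $|1-\delta/\lambda|\leq1/(4K)$, then $\|S(\lambda)y\|\leq3e^{3a}\|S(\delta)y\|$ for every $y$.

*Proof*

Write $S=S(\delta)$. Truncating its singular values at $K$ gives $S=S_0+S_1$, with $\|S_0\|\leq K$ and $\sigma_i(S_1)=\max\{0,\sigma_i(S)-K\}$. For complex $|\omega|\leq1/(2K)$ we have $\|(I-\omega S_0)^{-1}\|\leq2$ and

$$I-\omega S=(I-\omega S_0)F(\omega),\qquad F(\omega)=I-\omega(I-\omega S_0)^{-1}S_1.$$

Therefore

$$\sigma_i(F(\omega))\leq1+\sigma_i(S_1)/K=\max\{1,\sigma_i(S)/K\}.$$

It follows that the product of any subset of the singular values of $F(\omega)$ is at most $e^a$.

All eigenvalues of $S$ equal 1, so $F(\omega)$ is non-singular on this disc. Thus $a-\ln|\det F(\omega)|$ is harmonic and non-negative there, and equals $a$ at the origin. By Harnack's inequality it is at most $3a$ for $|\omega|\leq1/(4K)$. On the smaller disc we obtain, in turn,

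$$|\det F(\omega)|\geq e^{-2a},\qquad\|F(\omega)^{-1}\|\leq e^{3a},\qquad\|(I-\omega S)^{-1}\|\leq2e^{3a}.$$

To conclude, take $\omega=1-\delta/\lambda$ in the identity $S(\lambda)=(1-\omega)(I-\omega S)^{-1}S$. □

*Proof of Theorem 5.1*

Take $\Gamma$, $U$ and $C$ from Lemma 5.2, and put $S(\lambda)=(I-\lambda C)^{-1}$. Let $\Gamma_j$ and $U_j$ consist of the rows of $\Gamma$ and $U$ with indices in $I_j$. Set $a=7M/s$, so that $a\leq56JM/n$. Suppose that

$$\mathcal G\ \text{holds},\qquad\|g_0\|\leq2\sqrt n,\qquad a(\Gamma_j)\leq a\quad(1\leq j\leq J). \tag{13}$$

Then $\|\alpha g_0\|\leq2\eta/3$ and $\|U\|\leq2$. Multiply the residual $u_0+Ah_i$ which attains $\theta$ by $\|\alpha g_0\|/\|u_0\|$. The result has the form $Uy$, where the first component of $y$ is 1 and $\|Uy\|\leq2\eta\theta/3$.

Define the *residual polynomial* by

$$\pi(\lambda)=\text{the first component of }S(\lambda)y.$$

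Since $C^{d+1}=0$, it has degree at most $d$. Also $\pi(0)=1$.

On $I_j$ the matrix $D$ is the scalar $\delta_j$. Almost surely $\Gamma_j$ has full column rank, so (11) gives

$$S(\delta_j)=\alpha^{-1}\,[\,I_{d+1}\ \ 0\,]\,\Gamma_j^+U_j,$$

where $\Gamma_j^+$ is the pseudoinverse. Since $10/(\alpha\sqrt N)\leq K$, conditions (13) imply

$$\sum_i\ln^+\frac{\sigma_i(S(\delta_j))}K\leq a,\qquad\|S(\delta_j)y\|\leq\frac K2e^a\|Uy\|\leq15\sqrt J\,e^a\theta.$$

By (5), (8) and Lemma 5.4,

$$e^{-d\rho(E)}\leq\max_{\lambda\in E}|\pi(\lambda)|\leq45\sqrt J\,e^{4a}\theta\leq e^{225JM/n}\theta.$$

In the last step we used $\ln(45\sqrt J)\leq J\leq JM/n$.

Let $\mathcal B$ be the event in (10). We have shown that $\mathcal B$ is incompatible with (13). The event $\|g_0\|\leq2\sqrt n$ is independent of $\mathcal B$ and has probability at least $3/4$. Lemma 5.3 applies to each $\Gamma_j$, because $2d+1\leq s$. Therefore

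$$\tfrac34\Pr(\mathcal B)\leq\sum_{j=1}^J\Pr\big(a(\Gamma_j)>a\big)\leq2Je^{-7M}.$$

As $3J\leq2^M$ and $e^7>2^{10}$, this proves (10). □

## 6. THE RATE OF LOW-COMPLEXITY METHODS

We now apply Theorem 5.1 to all memory states at once. Put

$$R=\rho(E)+8000\,\frac{J^2M}{n^2}. \tag{14}$$

**Theorem 6.1**

Assume (7), and fix any method (3). With probability at least $1-2e^{-n/2}$, the quadratic (9) has Hessian spectrum in $E_\eta$, satisfies $\|x_*\|\leq1$, and has the following property. For every initial string $z_0$ and every $k<2^M$, if the run has overhead $M$ up to step $k$, then

$$\min_{i\leq k}\|x_i-x_*\|\geq e^{-(k+n)R}. \tag{15}$$

Observe that $z_0$ may be chosen with complete knowledge of $f$. The distribution of $f$ depends neither on the method nor on $M$.

*Proof*

Fix an index $k$ and a string $z$, and put $x=X_k(z)$ and $u(k,z)=Ax-c$. Continue the method from $(k,z)$ for $q$ more steps, with no restriction on memory. This is an algorithm of the kind studied in Section 5, with $u_0=u(k,z)$ and $h_i=x_{k+i}-x$. Call $(k,z)$ *fast* if the event in (10) occurs for it, with $d=q$.

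Given $(Q,G)$, the vector $u(k,z)$ is uniform on a ball of radius $1/2$. On the ball $\|u\|\leq r$, its density is thus at most $(2r)^n$ times the uniform density of that ball. Theorem 5.1 applies to the latter distribution. Hence

$$\Pr(\|u(k,z)\|\leq r)\leq(2r)^n,\qquad\Pr\big(\|u(k,z)\|\leq r\text{ and }(k,z)\text{ is fast}\big)\leq(2r)^n2^{-9M}.$$

Consider all pairs with $k<2^M$ and $|z|<4^M$. The sum of $2^{-|z|}$ over these pairs is $2^{3M}$. Since $n\leq M$, a union bound shows that, except with probability $2^{-2M}+2^{-3M}$, all of them satisfy:

(a) $\|u(k,z)\|>2^{-(|z|+6M)/n}$;

(b) if $\|u(k,z)\|\leq2^{(2M-|z|)/n}$, then $(k,z)$ is not fast.

Assume (a), (b) and $\mathcal G$, which hold together with probability at least $1-2e^{-n/2}$. Consider a run satisfying (4) up to step $k<2^M$. On $\mathcal G$,

$$\tfrac12\|x_i-x_*\|\leq\|u(i,z_i)\|\leq\tfrac32\|x_i-x_*\|. \tag{16}$$

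We first bound the gain in one step. If $|z_i|<4^M$, then (a), (4) and (16) give

$$\varepsilon_i\geq2^{-8M/n}\varepsilon_{i-1}. \tag{17}$$

By induction, $|z_i|\leq M+8iM<4^M$ for all $i\leq k$. So (17) and (b) apply throughout the run.

Now divide $0,\dots,k$ into consecutive blocks of length $q$, the last possibly shorter. In a given block, let $i$ be the first index with $\varepsilon_i<\varepsilon_{i-1}$, if there is one. By (4) and (16),

$$\|u(i,z_i)\|\leq\tfrac32\varepsilon_{i-1}\leq\tfrac32\,2^{(M-|z_i|)/n}\leq2^{(2M-|z_i|)/n}.$$

Therefore $(i,z_i)$ is not fast. By (16) and (17), every error in the rest of the block is at least

$$\tfrac13\,e^{-q\rho(E)-225JM/n}\,2^{-8M/n}\,\varepsilon_{i-1}.$$

Since $q\geq n/(16J)$, each block increases $\ln(1/\varepsilon)$ by at most

$$q\rho(E)+226JM/n\leq qR.$$

There are $\lceil(k+1)/q\rceil\leq(k+n)/q$ blocks, and (15) follows. □

The next result concerns short runs. The description of the Hessian is now supplied in advance, and the solver has unlimited working memory and precision.

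**Theorem 6.2**

Assume (7), and let $0<\varepsilon<1$. To each symmetric $H$ with spectrum in $E_\eta$, assign a string $z(H)$ of at most $M$ bits. Consider a possibly randomized solver which receives $z(H)$ and a starting point $x_0$, and then evaluates $f$ and $\nabla f$ at $T$ points.

Suppose that, for every such $H$, every quadratic $f$ with Hessian $H$ and every $x_0$, the last point $x$ satisfies

$$\|x-x_*\|\leq\varepsilon\|x_0-x_*\|$$

with probability at least $1/2$. Then

$$T\geq\min\Big\{\frac n{16J},\ \frac{\ln(1/\varepsilon)}R\Big\}. \tag{18}$$

The same holds if the requirement is $\|\nabla f(x)\|\leq\varepsilon\|\nabla f(x_0)\|$.

*Proof*

We may assume $T\leq q$. Put $r=\lfloor q/T\rfloor$ and $d=rT$, so that $n/(32J)\leq d\leq q$.

Take the function $\phi$ of Section 5, with $u_0$ uniform on the unit sphere. Starting from $0$, apply the solver $r$ times with fresh random seeds, each time from the previous output. With probability at least $2^{-r}\Pr(\mathcal G)\geq2^{-n}$, the event $\mathcal G$ holds and all $r$ calls succeed. In that case $\theta\leq3\kappa\varepsilon^r$, under either requirement.

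There are fewer than $2^{M+1}$ possible strings. For each fixed string, the repeated solver is an algorithm to which Theorem 5.1 applies. Since $2^{M+1}2^{-9M}<2^{-n}$, we must have

$$3\kappa\varepsilon^r\geq e^{-d\rho(E)-225JM/n}.$$

As $\ln(3\kappa)\leq J$, we obtain $r\ln(1/\varepsilon)\leq d\rho(E)+226JM/n\leq dR$. Division by $r$ gives (18). □

**Corollary 6.3**

Let $n\to\infty$, and let $\kappa\geq3$ and $M\geq n$ depend on $n$ in such a way that

$$M\sqrt\kappa\,\ln^4\kappa=o(n^2). \tag{19}$$

Consider the quadratics with Hessian spectrum in $[1,\kappa]$.

(i) There is a distribution of such quadratics, with $\|x_*\|\leq1$, on which each method satisfies the following with probability $1-o(1)$. For all $k<2^M$, every run with overhead $M$ up to step $k$ has

$$\|x_k-x_*\|\geq e^{-(1+o(1))(k+n)\rho_\kappa}.$$

(ii) For fixed $\varepsilon$, a solver for this class with $M$ bits of information on the Hessian, as in Theorem 6.2, needs at least $(1-o(1))\ln(1/\varepsilon)/\rho_\kappa$ evaluations.

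The terms $o(1)$ are uniform in the method and in $k$.

*Proof*

Take

$$\eta=\Big(\frac{M\sqrt\kappa\ln^4\kappa}{n^2}\Big)^{1/5},\qquad E=\Big[1,\ \kappa\Big(\frac{1-\eta}{1+\eta}\Big)^2\Big].$$

Then $\eta\to0$ and $(1-\eta)^{-2}E_\eta=[1,\kappa]$. Multiplying $f$ by this known constant does not affect the theorems, and we may condition on $\mathcal G$.

Since $\rho_\kappa=2\operatorname{artanh}(\kappa^{-1/2})$, we have $\rho(E)=(1+O(\eta))\rho_\kappa$ uniformly in $\kappa\geq3$. Moreover,

$$J^2/n\leq J^2M/n^2=O(\eta/\sqrt\kappa).$$

Hence (7) holds for large $n$, $R=(1+O(\eta))\rho_\kappa$, and $\sqrt\kappa=o(n/J)$. Now apply Theorems 6.1 and 6.2. □

## 7. LIMITS TO THE PERFORMANCE OF $\mathscr L^k$QN METHODS

The constant in Corollary 6.3(i) is sharp. By (6), Chebyshev iteration attains it at $k=n^2$, for example, with overhead $O(n\ln n)$.

For an implementation with $m$ vectors of $w$-bit numbers, as in Section 2, condition (19) holds when

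$$m\,w\,\sqrt\kappa\,\ln^4\kappa=o(n).$$

In this range no rule for choosing $\mathscr L^k$, $A_k$ and the step lengths in (1) has a better worst-case rate than Chebyshev iteration. The same holds for any other description of the Hessian of that size, however expensive it is to compute. The lower bounds also apply to every class of functions containing these quadratics. They do not conflict with the gains observed on particular problems in Reference [1].

The positivity of $E$ was not used in Sections 4 and 5, nor in the proofs of Theorems 6.1 and 6.2. With $J$ replaced by $4J$, and half of the points $\delta_j$ used for each sign, those theorems hold for the stationary point of (9) when $E=[-\kappa,-1]\cup[1,\kappa]$. For this set $\rho(E)=\frac12\ln\frac{\kappa+1}{\kappa-1}$. Thus, under (19), for fixed $\varepsilon$ and $\kappa\to\infty$, symmetric indefinite systems need $(1-o(1))\kappa\ln(1/\varepsilon)$ products even with $M$ bits of preconditioning. The constant in Reference [8], without preconditioning, is $1/4$.

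Three limitations should be stated. First, the numerical constants in (7) and (14) are large, so the results are asymptotic. Second, memory is counted in bits, and some restriction of this kind is necessary, since conjugate gradients terminate in $n$ iterations with $O(n)$ exact real numbers. Third, we do not prove that the range (19) is the largest possible. Up to logarithmic factors and the word length, it ends at $\sqrt\kappa\approx n/m$, which is also where the Householder algebras of Theorem 3.1 begin to gain. That theorem, however, stores its vectors exactly. Whether a gain at the same threshold is possible for all real Hessians with short words is not settled here.
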